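\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\aff}{\mathsf{aff}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\tr}{\mathsf{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A volumetric lower bound on the condition\\ of a function relative to a polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The condition number of a convex function relative to a polytope, introduced by Gutman and Pe\~na, bounds the linear rate of the Frank-Wolfe algorithm with away steps. We take it with the $\ell_1$ norm on convex weights. For a quadratic function it is then the squared diameter-to-facial-distance ratio of a scaled polytope. This number was recently shown to be at least $m/2$ in dimension $m$.

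We show that the rounder a polytope is, the worse its condition must be. Let $\rho^m$ be the fraction of its smallest enclosing ellipsoid that the polytope fills. Every convex quadratic function has relative condition number at least $2m^2\rho^2/e^2$. This is sharp up to an absolute constant over the whole range of $\rho$. Every differentiable convex function has relative condition number at least $4m^2\rho^4/e^2$. If the polytope approximates the Euclidean ball within $\epsilon\le 1/2$, then every such function has relative condition number at least $(m/(35\epsilon))^2$. A construction shows that the order $m^2$ is attained for each fixed $\epsilon$.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ be such that the convex hull $P=\conv(A)$ of its columns has dimension $m\ge2$, and let $f$ be convex and differentiable on a neighborhood of $P$. Gutman and Pe\~na~\cite{GP} defined a smoothness constant $L_{f,A}$ and a strong convexity constant $\mu_{f,A}$ of $f$ relative to $P$. We always take these constants with the $\ell_1$ norm in $\R^n$, and write $\kappa_{f,A}:=L_{f,A}/\mu_{f,A}$ for the \emph{relative condition number}. When $f$ is quadratic with positive definite Hessian $Q$, they showed that
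\begin{equation}\label{eq.quad}
\kappa_{f,A}=\frac{\diam(Q^{1/2}A)^2}{\Phi(Q^{1/2}A)^2},
\end{equation}
where the diameter and the facial distance $\Phi$ are Euclidean~\cite[Corollary 1]{GP}. They compared~\eqref{eq.quad} with the classical condition number, which is the squared aspect ratio of an ellipsoid.

The classical condition number equals one when the ellipsoid is a ball. One may therefore hope to make~\eqref{eq.quad} small by scaling $P$ until it is round, or by replacing $P$ with a nearby polytope. We show that roundness has the opposite effect. Define
\[
\rho(P):=\max\left\{\left(\frac{\vol(P)}{\vol(\mathcal E)}\right)^{1/m}:\ \mathcal E\supseteq P \text{ is an ellipsoid}\right\}.
\]
This affine invariant is at most one. It is smallest for simplices~\cite{Barthe}, where it has order $1/\sqrt m$. Our main result, Theorem~\ref{thm.main}, gives
\begin{equation}\label{eq.intro}
\kappa_{f,A}\ge \frac{2}{e^2}\,m^2\rho(P)^2\ \text{ for quadratic } f,
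\qquad
\kappa_{f,A}\ge \frac{4}{e^2}\,m^2\rho(P)^4\ \text{ for all } f.
\end{equation}
The first bound is sharp up to an absolute constant over the whole range of $\rho(P)$. With the loss of a factor four, it extends to all twice continuously differentiable $f$ when $P$ has at most $2^m$ vertices. The second bound also holds for $\diam(A)^2/\Phi(A)^2$ in any norm, and in that form it is sharp in the same sense.

Thus the value $m^2$, which~\eqref{eq.quad} takes for the cube with $Q=I$, is unavoidable up to a constant for every polytope with $\rho(P)$ bounded below. No choice of function, scaling, or norm removes it. Theorem~\ref{thm.ball} treats polytopes that approximate the ball within $\epsilon\le1/2$. The smallest relative condition number among them lies between constant multiples of $m^2/\epsilon^2$ and $m^2/\epsilon^3$.

The closest earlier work is that of Deza, Mart\'inez-Rubio, Pe\~na, and Wirth~\cite{DMPW}, who settled a conjecture of Pe\~na and Wirth~\cite{PW}. They proved that the regular simplex minimizes the Euclidean ratio $\diam/\Phi$, so that~\eqref{eq.quad} is at least $m/2$. The first bound in~\eqref{eq.intro} recovers this order, though not the exact constant, and improves it by a factor of order $m\rho(P)^2$, which can be as large as a multiple of $m$. The facial distance is due to Pe\~na and Rodr\'iguez~\cite{PR}, and equals the pyramidal width of Lacoste-Julien and Jaggi~\cite{LJ}. It has been computed for special families~\cite{DMPW,LJ,PR,PW}, and it is exponentially small for certain random polytopes~\cite{RS}.

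The proof in~\cite{DMPW} balances signs along one nested sequence of faces. Ours sums over all flags of faces. Decomposing a polytope and its polar along flags is classical, see~\cite[Remark 2.9]{BSW}, and Winter~\cite{Winter} recently bounded the Mahler volume by the number of flags. We weight each flag by the reciprocals of its smallest slacks. The main step is to bound the volume of $P$ by this weighted count times a covariance determinant. That step uses the optimality condition of Kiefer and Wolfowitz~\cite{KW} on every face.

Section~\ref{sec.main} states and proves the lower bounds and gives the matching examples. Section~\ref{sec.algos} transfers the bounds to the growth constant used in the convergence analysis of~\cite{GP}, and shows that extended formulations do not avoid them.

\section{Lower bounds on the relative condition number}\label{sec.main}

We follow the notation of~\cite{GP}. The symbol $A$ also denotes the set of columns of $A$. Let $\Delta_{n-1}\subseteq\R^n$ be the standard simplex. For $u\in P$ put $Z(u):=\{z\in\Delta_{n-1}:Az=u\}$, and let $\dist(x,Z(u))$ be the $\ell_1$ distance. Write $D_f(u',u):=f(u')-f(u)-\ip{\nabla f(u)}{u'-u}$. A face of $P$ is \emph{proper} if it is neither empty nor $P$.

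The Euclidean unit ball in $\R^m$ is $\B$. Its volume $\omega$ satisfies $\omega\le(2\pi e/m)^{m/2}$. The polar of a set $U$ is $U^\circ$. Our assumption that $P$ has full dimension loses nothing, since one can work in its affine hull.

\subsection{The volumetric bound}

We first recall the quantities to be bounded.

\begin{definition}[\cite{GP,PR}]
The constants $L_{f,A}$ and $\mu_{f,A}$ are the supremum and the infimum of
\[
\frac{2D_f(Ax,u)}{\dist(x,Z(u))^2}
\]
over $u\in P$ and $x\in\Delta_{n-1}\setminus Z(u)$. We set $\kappa_{f,A}=\infty$ if $\mu_{f,A}=0$ or $L_{f,A}=\infty$. Given a norm in $\R^m$, the facial distance $\Phi(A)$ is the minimum of $\dist(F,\conv(A\setminus F))$ over the proper faces $F$ of $P$.
\end{definition}

The following is our main result. Its proof is in Section~\ref{sec.proofs}.

\begin{theorem}\label{thm.main}
Suppose $P=\conv(A)\subseteq\R^m$ has dimension $m\ge2$, and $f$ is convex and differentiable on a neighborhood of $P$. Put $\rho:=\rho(P)$.
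\begin{itemize}
\item[(a)] In the Euclidean norm, $\diam(A)/\Phi(A)\ge\sqrt2\,m\rho/e$. If $f$ is quadratic then
\[
\kappa_{f,A}\ge\frac{2}{e^2}\,m^2\rho^2 .
\]
\item[(b)] If $f$ is twice continuously differentiable and $\nabla^2f$ takes at most $N$ values on the vertices of $P$, then
\[
\kappa_{f,A}\ge\frac{2}{e^2}\,\frac{m^2\rho^2}{N^{2/m}} .
\]
\item[(c)] In every norm, $\diam(A)/\Phi(A)\ge 2m\rho^2/e$. With no further assumption on $f$,
\[
\kappa_{f,A}\ge\frac{4}{e^2}\,m^2\rho^4 .
\]
\end{itemize}
\end{theorem}

The next example interpolates between the simplex and the cube. It shows that part (a) and the first inequality of part (c) are sharp up to absolute constants.

\begin{example}
Let $1\le k\le m$ be an integer, and let $A$ consist of the $0/1$ vectors with at most $k$ ones. Then $P=\{u\in[0,1]^m:\sum_iu_i\le k\}$. Since $[0,k/m]^m\subseteq P\subseteq\sqrt k\,\B$, we have $\rho^2\ge k/(2\pi em)$.

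We bound $\Phi(A)$ as in~\cite[Theorem 4.1]{PW}. Given a proper face $F$, let $y$ be the sum of the outer normals $\pm e_i$ and $(1,\dots,1)$ of the constraints that are tight on $F$. Then $\|y\|_\infty\le2$. All slacks at columns are integers, so $\ip{y}{u-a}\ge1$ for $u\in F$ and $a\in A\setminus F$.

In the Euclidean norm this gives $\Phi(A)\ge1/(2\sqrt m)$, while $\diam(A)\le\sqrt{2k}$. Hence by~\eqref{eq.quad} the function $f(u)=\frac12\|u\|_2^2$ satisfies
\[
\kappa_{f,A}\le 8km\le16\pi e\,m^2\rho^2 .
\]
In the $\ell_1$ norm we get $\Phi(A)\ge1/2$ and $\diam(A)\le2k$, so
\[
\diam(A)/\Phi(A)\le4k\le8\pi e\,m\rho^2 .
\]
Theorem~\ref{thm.main}(c) now gives $\rho^2\le2ek/m$. Thus $\rho$ has order $\sqrt{k/m}$, and these polytopes cover the whole range of $\rho$ up to constant factors.
\end{example}

The example also shows that the bound on $\kappa_{f,A}$ in part (c) has the right order when $\rho$ is bounded below. We do not know whether $\rho^4$ can be replaced by $\rho^2$ for all $f$.

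The proof of Theorem~\ref{thm.main} yields a complement to~\cite{DMPW}. A polytope that is nearly as well conditioned as the regular simplex has nearly the volume radius of an inscribed simplex.

\begin{corollary}\label{cor.simplex}
If $P=\conv(A)$ has dimension $m\ge2$ and $\diam(A)/\Phi(A)\le\beta\sqrt m$ in the Euclidean norm, then some simplex $S$ with vertices in $A$ satisfies $\vol(P)^{1/m}\le8\beta\,\vol(S)^{1/m}$.
\end{corollary}

\subsection{Polytopes that approximate the ball}

Near the ball the lower bound grows without limit, while the order $m^2$ remains attainable at each fixed accuracy.

\begin{theorem}\label{thm.ball}
Let $m\ge2$ and $0<\epsilon\le1/2$.
\begin{itemize}
\item[(a)] Suppose $(1-\epsilon)\B\subseteq\conv(A)\subseteq\B$. Then for every norm in $\R^m$, and every $f$ that is convex and differentiable near $\conv(A)$,
\[
\frac{\diam(A)}{\Phi(A)}\ge\frac{m}{35\epsilon}
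\qquad\text{and}\qquad
\kappa_{f,A}\ge\left(\frac{m}{35\epsilon}\right)^2 .
\]
\item[(b)] There is a matrix $A$ with $(1-\epsilon)\B\subseteq\conv(A)\subseteq\B$ such that, in the Euclidean norm,
\[
\frac{\diam(A)}{\Phi(A)}\le\frac{120\,m}{\epsilon^{3/2}} .
\]
\end{itemize}
\end{theorem}

The two parts match in $m$. We leave the gap in the exponent of $\epsilon$ open.

\subsection{A weighted count of flags}

Both lower bounds rest on two estimates for one weighted count of flags. In this subsection all distances are Euclidean.

Let $F$ be a face of $P$ of dimension $j\ge1$, possibly $P$ itself. For a facet $G$ of $F$ define the smallest slack
\[
\lambda(G,F):=\min\{\dist(a,\aff(G)):a\in A\cap F,\ a\notin G\}>0 .
\]
Put $W=1$ on vertices and
\[
W(F):=\frac1j\sum_{G\text{ facet of }F}\frac{W(G)}{\lambda(G,F)} .
\]
A \emph{flag} is a chain of faces $F_0\subset\dots\subset F_m=P$ with $\dim F_j=j$. Unrolling the recursion gives
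\begin{equation}\label{eq.flags}
W(P)=\frac1{m!}\sum_{\text{flags}}\ \prod_{j=1}^m\frac1{\lambda(F_{j-1},F_j)} .
\end{equation}
Next, put $V=1$ on vertices and
\[
V(F):=\max\{\det\cov(X):X\text{ is a random vector with values in }A\cap F\}.
\]
Here $\cov(X)$ is an operator on the $j$-dimensional space parallel to $F$. The maximum is attained by compactness. It is positive because the columns in $F$ span $\aff(F)$.

\begin{lemma}\label{lem.primal}
Every face $F$ of dimension $j\ge0$ satisfies $\vol_j(F)\le e^jV(F)W(F)$.
\end{lemma}

\begin{proof}
The case $j=0$ holds with $\vol_0=1$. Let $j\ge1$, let $X$ attain $V(F)$, and put $c:=\E X\in F$. For a facet $G$ of $F$ put $r_G:=\dist(c,\aff(G))$. We claim that
\begin{equation}\label{eq.step}
r_G\,\lambda(G,F)\,V(G)\le e\,V(F).
\end{equation}
Granting this, we decompose $F$ into pyramids with apex $c$ and use induction:
\[
\vol_j(F)=\frac1j\sum_Gr_G\vol_{j-1}(G)\le\frac{e^{j-1}}j\sum_Gr_GV(G)W(G)\le e^jV(F)W(F).
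\]

We now prove~\eqref{eq.step}. Write $r=r_G$ and $\lambda=\lambda(G,F)$. Suppose an invertible affine map of $\aff(F)$ multiplies $(j-1)$-volume in $\aff(G)$ by $\alpha$ and distances to $\aff(G)$ by $\alpha'$. It then multiplies $j$-volume by $\alpha\alpha'$, and both sides of~\eqref{eq.step} by $(\alpha\alpha')^2$. We may therefore assume that $\aff(F)=\R^j$, $c=0$, and $\cov(X)=I$. In particular $V(F)=1$.

Take $a\in A\cap F$, and replace $X$ by $a$ with probability $t$. The new covariance is $(1-t)(I+taa^{\mathsf T})$. By maximality $(1-t)^j(1+t\|a\|_2^2)\le1$ for $t\in[0,1]$. Differentiating at $t=0$ gives the Kiefer--Wolfowitz condition
\[
\|a\|_2^2\le j\quad\text{for all }a\in A\cap F .
\]

Let $\nu$ be the outer unit normal of $G$, so that $\ip{\nu}{u}=r$ on $G$. The slack $\theta:=r-\ip{\nu}{X}$ takes values in $\{0\}\cup[\lambda,\infty)$. Hence
\[
\lambda r=\lambda\,\E\theta\le\E\theta^2=1+r^2 .
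\]
On the other hand, every random vector $Y$ with values in $A\cap G$ satisfies
\[
\tr\,\cov(Y)\le\E\|Y-r\nu\|_2^2=\E\|Y\|_2^2-r^2\le j-r^2 .
\]
Applying $t\le e^{t-1}$ to the $j-1$ eigenvalues of $\cov(Y)$ gives $V(G)\le e^{1-r^2}$. This also holds for $j=1$, because then $r^2\le1$. Therefore $r\lambda V(G)\le(1+r^2)e^{1-r^2}\le e$.
\end{proof}

The second estimate takes place in the dual space. For a proper face $F$ put
\[
C_F:=\aff(F)-\conv(A\setminus F).
\]
We call $y\in\R^m$ a \emph{certificate} for $F$ if $\ip yh\ge1$ for all $h\in C_F$. The function $\ip y\cdot$ is then bounded below on $\aff(F)$, hence constant there. Its set of maximizers over $P$ is exactly $F$.

\begin{lemma}\label{lem.dual}
For each vertex $v$ of $P$, let $K_v$ be a compact convex set that contains $0$ and a certificate for every proper face containing $v$. Then $W(P)\le\vol\left(\bigcup_vK_v\right)$.
\end{lemma}

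\begin{proof}
Fix a certificate $y_{v,F}\in K_v$ for each vertex $v$ and each proper face $F\ni v$. For a flag with $F_0=\{v\}$, put $y_j:=y_{v,F_j}$ and
\[
S:=\Big\{\sum_{j=0}^{m-1}t_jy_j:\ t_j>0,\ \sum_jt_j<1\Big\}\subseteq K_v .
\]
By~\eqref{eq.flags}, it suffices to show that $\vol(S)\ge\frac1{m!}\prod_j\lambda(F_{j-1},F_j)^{-1}$ and that different flags give disjoint sets.

Let $\nu_j$ be the outer unit normal of $F_{j-1}$ within $\aff(F_j)$. Then $\nu_1,\dots,\nu_m$ is an orthonormal basis, and $\ip{y_{j-1}}{\nu_i}=0$ for $i<j$. Let the column $a$ attain $\lambda(F_{j-1},F_j)$, and let $p$ be its orthogonal projection onto $\aff(F_{j-1})$. Then $p-a=\lambda(F_{j-1},F_j)\nu_j$ lies in $C_{F_{j-1}}$, so $\ip{y_{j-1}}{\nu_j}\ge\lambda(F_{j-1},F_j)^{-1}$. The matrix of $y_0,\dots,y_{m-1}$ in this basis is triangular, and the volume bound follows.

For disjointness we recover the flag from a point $y=\sum_jt_jy_j\in S$. Put $w_j:=\sum_{i\ge j}t_iy_i$, so that $w_0=y$ and $w_m=0$. For $j<m$ the maximizers of $w_j$ over $P$ form the face $F_j$. Thus $w_0$ determines $v$, and then $w_j$ determines $F_j$ and $y_j$.

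Moreover, $t_j$ is the largest $t$ for which every point of $F_j$ maximizes $w_j-ty_j$ over $P$. Indeed, $t=t_j$ has this property. If $t>t_j$ then $w_j-ty_j=w_{j+1}-(t-t_j)y_j$ is strictly larger on $F_{j+1}\setminus F_j$ than on $F_j$, because $w_{j+1}$ is constant on $F_{j+1}$. Hence $w_j$ also determines $w_{j+1}$, and $y$ determines the flag.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm.main}, Corollary~\ref{cor.simplex}, and Theorem~\ref{thm.ball}}\label{sec.proofs}

To apply Lemma~\ref{lem.dual} we need short certificates. The separation theorem supplies them:
\begin{equation}\label{eq.sep}
\text{if } U\ni0 \text{ is open, convex, and disjoint from } C_F, \text{ then } U^\circ \text{ contains a certificate for } F.
\end{equation}
Let $\|\cdot\|_P$ be the norm whose unit ball is $P-P$.

\begin{lemma}\label{lem.cert}
Let $F$ be a proper face of $P$, and let $p\in\aff(F)$ and $q\in\conv(A\setminus F)$.
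\begin{itemize}
\item[(a)] If $L_{f,A}<\infty$, then $D_f(u+h,u)\le2L_{f,A}\|h\|_P^2$ whenever $u,u+h\in P$.
\item[(b)] If $c$ is in the relative interior of $F$, then for all small $t>0$
\[
D_f\big(c+t(q-c),\,c+t(p-c)\big)\ge2\mu_{f,A}t^2 .
\]
\item[(c)] In every norm, $\|p-q\|\ge\Phi(A)$.
\item[(d)] Let $\gamma<\infty$ be either $\sqrt{\kappa_{f,A}}$ or the ratio $\diam(A)/\Phi(A)$ in some norm. Then $\gamma(P-P)^\circ$ contains a certificate for $F$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $h=\alpha A(x'-x'')$ with $\alpha=\|h\|_P$ and $x',x''\in\Delta_{n-1}$. It suffices to show that $\psi(s):=2L_{f,A}\alpha^2s^2-f(u+sh)$ is convex on $[0,1]$, since the claim reads $\psi(1)\ge\psi(0)+\psi'(0)$. Convexity is preserved under limits, so we may assume that $u$ and $u+h$ are interior points.

Each $u+sh$ then has a representation $z\in Z(u+sh)$ with all entries positive. For small $|t|$ the point $z+t\alpha(x'-x'')$ lies in $\Delta_{n-1}$, within distance $2\alpha|t|$ of $z$. Hence $D_f(u+(s+t)h,u+sh)\le2L_{f,A}\alpha^2t^2$. In other words, $\psi$ lies above its tangent near every point.

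If $\psi$ were not convex, then $\psi$ minus one of its chords would have a positive maximum between the ends of that chord. The tangent at the leftmost maximizer would be horizontal, so nearby points on its left would be maximizers too. This is a contradiction.

(b) For small $t$ the point $u:=c+t(p-c)$ lies in $F$, so every $z\in Z(u)$ is supported on columns in $F$. The point $c+t(q-c)$ equals $Ax$ for some $x\in\Delta_{n-1}$ with total weight $t$ on columns outside $F$. Thus $\dist(x,Z(u))\ge2t$, and the definition of $\mu_{f,A}$ applies.

(c) We repeat the argument of~\cite[Lemma 3.3]{PW}, which is attributed there to~\cite{IMCWP}. Use induction on $\dim F$. If $p\in F$, as happens when $F$ is a vertex, the claim follows from the definition. Otherwise $p$ violates the inequality of some facet $G$ of $F$. Take a vertex $v\in F\setminus G$ and $s\in(0,1)$ with $sp+(1-s)v\in\aff(G)$. Since $sq+(1-s)v\in\conv(A\setminus G)$, induction gives $s\|p-q\|\ge\Phi(A)$.

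(d) If $\gamma=\sqrt{\kappa_{f,A}}$, parts (a) and (b) give $\|p-q\|_P\ge1/\gamma$. In the other case the same inequality follows from (c) and $\|h\|\le\diam(A)\|h\|_P$. As $p$ and $q$ are arbitrary, we can apply~\eqref{eq.sep} to $U=\{h:\|h\|_P<1/\gamma\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Let $X$ attain $V:=V(P)$ and put $\Sigma:=\cov(X)$. If $P\subseteq c+M\B$ then $\tr\,\cov(M^{-1}X)\le1$, so $V\le(\det M)^2m^{-m}$ by the arithmetic-geometric mean inequality. Therefore
\begin{equation}\label{eq.rho}
\rho^m\le\frac{\vol(P)}{\omega\,m^{m/2}\sqrt V}.
\end{equation}
In proving the bounds on $\kappa_{f,A}$ we may assume that it is finite. Write $L=L_{f,A}$ and $\mu=\mu_{f,A}$.

We begin with (b). Fix a vertex $v$ and put $H:=\nabla^2f(v)$. Let $F\ni v$ be a proper face. In Lemma~\ref{lem.cert}(b), divide by $t^2$, let $t\to0$, and then let $c\to v$. Likewise, apply Lemma~\ref{lem.cert}(a) to short steps at interior points that tend to $v$. We obtain
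\begin{equation}\label{eq.hess}
\ip{Hh}h\ge4\mu\ \text{ for }h\in C_F,
\qquad
\ip{Hh}h\le4L\ \text{ for }h\in P-P .
\end{equation}
By~\eqref{eq.sep} and the first inequality, $K_v:=(4\mu)^{-1/2}H^{1/2}\B$ contains a certificate for every proper face containing $v$. If $X'$ is an independent copy of $X$, the second inequality gives
\[
\tr(H\Sigma)=\tfrac12\,\E\ip{H(X-X')}{X-X'}\le2L .
\]
Hence $V\det H\le(2L/m)^m$, and so $\vol(K_v)\le\omega\,V^{-1/2}(L/(2m\mu))^{m/2}$. There are at most $N$ different sets $K_v$. Lemmas~\ref{lem.primal} and~\ref{lem.dual} now yield
\begin{equation}\label{eq.vol}
\vol(P)\le N\,e^m\,\omega\sqrt V\left(\frac{L}{2m\mu}\right)^{m/2}.
\end{equation}
Together with~\eqref{eq.rho}, this gives $\rho^2\le N^{2/m}e^2L/(2m^2\mu)$, which is (b).

The second claim of (a) is the case $N=1$. For the first claim, Lemma~\ref{lem.cert}(c) shows that~\eqref{eq.hess} holds at every vertex with $H=I$, and with $\Phi(A)^2$ and $\diam(A)^2$ in place of $4\mu$ and $4L$. Thus~\eqref{eq.vol} holds with $N=1$ and with $\diam(A)^2/\Phi(A)^2$ in place of $L/\mu$, and we conclude as before.

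For (c), let $\gamma$ be as in Lemma~\ref{lem.cert}(d). The Blaschke--Santal\'o inequality gives $\vol(P-P)\,\vol((P-P)^\circ)\le\omega^2$, and the Brunn--Minkowski inequality gives $\vol(P-P)\ge2^m\vol(P)$, see~\cite{Schneider}. By Lemmas~\ref{lem.primal} and~\ref{lem.dual},
\[
\vol(P)\le e^mV\gamma^m\vol((P-P)^\circ)\le\left(\frac{e\gamma}2\right)^m\frac{V\omega^2}{\vol(P)} .
\]
With~\eqref{eq.rho} this gives $\rho^2\le e\gamma/(2m)$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.simplex}]
Keep the notation above, and let $X_0,\dots,X_m$ be independent copies of $X$. The second moment matrix of $(1,X)$ has determinant $V$. Expanding the determinant shows that the matrix with columns $(1,X_i)$ has expected squared determinant $(m+1)!\,V$. Hence some simplex $S$ with vertices in $A$ has $(m!\,\vol(S))^2\ge(m+1)!\,V$, and so $\sqrt V\le m^{m/2}\vol(S)$. The version of~\eqref{eq.vol} used in part (a) gives
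\[
\vol(P)\le e^m(2\pi e)^{m/2}(\beta/\sqrt2)^m\vol(S)\le(8\beta)^m\vol(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.ball}(a)]
Let $G$ be a facet of $P$, with outer unit normal $\nu$ and with $r=r_G:=\dist(0,\aff(G))\in[1-\epsilon,1]$. Then $G$ lies within Euclidean distance $\sqrt{1-r^2}\le\sqrt{2\epsilon}$ of $r\nu$. The arithmetic-geometric mean inequality gives
\[
V(G)\le\left(\frac{2\epsilon}{m-1}\right)^{m-1}\le e\left(\frac{2\epsilon}m\right)^{m-1}.
\]
Take another facet that meets $G$, and a vertex $a\notin G$ of that facet. Facets have diameter at most $2\sqrt{2\epsilon}$, so $\|a-r\nu\|_2\le3\sqrt{2\epsilon}$. Also $\|a\|_2\ge1-\epsilon$. Therefore
\[
2r\,\lambda(G,P)\le2r(r-\ip\nu a)=\|a-r\nu\|_2^2+r^2-\|a\|_2^2\le20\epsilon .
\]
Applying Lemma~\ref{lem.primal} to each facet, we get
\[
\vol(P)=\frac1m\sum_Gr_G\vol_{m-1}(G)
\le10\epsilon\,e^m\left(\frac{2\epsilon}m\right)^{m-1}W(P)
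=5m\left(\frac{2e\epsilon}m\right)^mW(P).
\]
Let $\gamma$ be as in Lemma~\ref{lem.cert}(d). Since $P\supseteq\frac12\B$, we have $\vol(P)\ge2^{-m}\omega$ and $(P-P)^\circ\subseteq\B$. Lemma~\ref{lem.dual} thus gives $W(P)\le\gamma^m\omega$. It follows that $1\le5m(4e\epsilon\gamma/m)^m$. Finally, $(5m)^{1/m}\le\sqrt{10}$ and $4e\sqrt{10}<35$, so $\gamma\ge m/(35\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.ball}(b)]
Put $s:=\lceil\epsilon^{-1/2}\rceil\ge2$ and $R:=s\sqrt m$. Define integers $t_0:=0$ and $t_{j+1}:=t_j+1+\lfloor t_j/s\rfloor$, and let $T:=\{\pm t_j:j\ge0\}$. Consecutive points $t,t'$ of $T$ satisfy
\begin{equation}\label{eq.grid}
0<|t+t'|\le(2s+1)|t-t'|,
\qquad
|t-t'|\le1+\min\{|t|,|t'|\}/s .
\end{equation}
Let $\varphi$ be the piecewise linear interpolant of $t\mapsto t^2$ at the points of $T$. Define
\[
P:=\Big\{u\in\R^m:\sum_i\varphi(u_i)\le R^2\Big\}.
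\]
The interpolation error is at most a quarter of the squared length of the piece. By~\eqref{eq.grid},
\[
t^2\le\varphi(t)\le t^2+\tfrac12(1+t^2/s^2).
\]
Hence $P\subseteq R\B$, and $P$ contains every $u$ with $\|u\|_2^2\le(1-s^{-2})R^2$. Thus $P$ is a polytope with $(1-\epsilon)R\B\subseteq P\subseteq R\B$. Let $A$ consist of its vertices. We bound $\diam(A)/\Phi(A)$, which is unchanged when $A$ is divided by $R$.

\medskip\noindent\textbf{Vertices.}
A vertex $a$ satisfies $\sum_i\varphi(a_i)=R^2$. At most one of its coordinates lies outside $T$, since otherwise we could move two coordinates in either direction along a line and keep the sum fixed. As $R^2$ is an integer, so is every $\varphi(a_i)$. Suppose $a_i$ lies strictly between consecutive points $t,t'$ of $T$. The slope of $\varphi$ there is $t+t'\ne0$, so
\begin{equation}\label{eq.frac}
|a_i-t|\ge1/|t+t'| .
\end{equation}

\medskip\noindent\textbf{Faces.}
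Let $c$ be in the relative interior of a proper face $F$. Let $J_i=[\alpha_i,\beta_i]$ be the smallest interval with endpoints in $T$ that contains $c_i$. It is a single point if $c_i\in T$. Put
\[
y_i:=\alpha_i+\beta_i,\qquad\delta_i(t):=\varphi(t)-y_it+\alpha_i\beta_i .
\]
The convex function $\delta_i$ interpolates $(t-\alpha_i)(t-\beta_i)$ at the points of $T$. It is therefore nonnegative and vanishes exactly on $J_i$. For $u\in P$,
\begin{equation}\label{eq.slack}
\ip y{c-u}=\Big(R^2-\sum_i\varphi(u_i)\Big)+\sum_i\delta_i(u_i)\ge0 .
\end{equation}
So $y$ exposes the face $\{u\in\prod_iJ_i:\ip y{c-u}=0\}$. This face has $c$ in its relative interior, hence it equals $F$. By~\eqref{eq.grid} we have $|y_i|\le\frac52|c_i|+1$, and so $\|y\|_2\le\frac52R+\sqrt m\le3R$.

\medskip\noindent\textbf{Slacks.}
Let $a\notin F$ be a vertex. The first term in~\eqref{eq.slack} vanishes at $a$, so $a_i\notin J_i$ for some $i$. Let $t$ be the endpoint of $J_i$ nearest to $a_i$, and let $t'$ be the next point of $T$ in the direction of $a_i$. The function $\delta_i$ is linear between $t$ and $t'$, with $\delta_i(t)=0$ and $\delta_i(t')\ge(t'-t)^2\ge1$.

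If $a_i$ is at or beyond $t'$, then $\delta_i(a_i)\ge1$ by convexity. Otherwise~\eqref{eq.frac} and~\eqref{eq.grid} give
\[
\delta_i(a_i)\ge|t'-t|\,|a_i-t|\ge\frac1{2s+1}.
\]
In both cases $\ip y{c-a}\ge1/(2s+1)$. Therefore $\Phi(A)\ge1/(3R(2s+1))$, and
\[
\frac{\diam(A)}{\Phi(A)}\le6ms^2(2s+1)\le15ms^3\le\frac{120\,m}{\epsilon^{3/2}} .\qedhere
\]
\end{proof}

\section{Consequences for linear convergence bounds}\label{sec.algos}

The convergence analysis in~\cite{GP} replaces $\mu_{f,A}$ by the growth constant
\[
\mu^\star_{f,A}:=\inf_{x\in\Delta_{n-1}\setminus Z^\star}\frac{2(f(Ax)-f^\star)}{\dist(x,Z^\star)^2},
\]
where $f^\star$ is the minimum of $f$ over $\conv(A)$ and $Z^\star$ is the set of optimal weights. By~\cite[Proposition 3]{GP}, $k$ iterations of the Frank-Wolfe algorithm with away steps, started at a vertex, multiply the optimality gap by at most
\begin{equation}\label{eq.rate}
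\left(1-\min\left\{\frac{\mu^\star_{f,A}}{16L_{f,A}},\frac12\right\}\right)^{k/2}.
\end{equation}
The constant $\mu^\star_{f,A}$ can be much larger than $\mu_{f,A}$. One can also run the algorithm on a better conditioned polytope that projects onto $P$, such as a simplex. The next result shows that neither option avoids our bounds in the worst case over the linear term of the objective.

\begin{proposition}\label{prop.lift}
Suppose $A=E\tilde A$ with $\tilde A\in\R^{d\times n}$ and $E\in\R^{m\times d}$. Let $f$ be strictly convex and differentiable near $P=\conv(A)$. For $b\in\R^m$ put $g_b(w):=f(Ew)+\ip b{Ew}$. Then
\[
\sup_{b\in\R^m}\frac{L_{g_b,\tilde A}}{\mu^\star_{g_b,\tilde A}}\ge\kappa_{f,A}.
\]
\end{proposition}

\begin{proof}
The constant $\tilde L:=L_{g_b,\tilde A}$ does not depend on $b$, and we may assume that it is finite. Apply Lemma~\ref{lem.cert}(a) in the affine hull of $\tilde P:=\conv(\tilde A)$. For all $x,z\in\Delta_{n-1}$ it gives
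\[
D_f(Ax,Az)=D_{g_b}(\tilde Ax,\tilde Az)\le2\tilde L\|\tilde A(x-z)\|_{\tilde P}^2\le\frac{\tilde L}2\|x-z\|_1^2 .
\]
Hence $\tilde L\ge L_{f,A}>0$. Given $u\in P$, take $b=-\nabla f(u)$. By strict convexity the set of optimal weights for $g_b$ is $Z(u)$, and the optimality gap at $x$ is $D_f(Ax,u)$. Taking the infimum over $u$ shows that $\inf_b\mu^\star_{g_b,\tilde A}\le\mu_{f,A}$.
\end{proof}

Suppose $\rho(P)$ is bounded below by an absolute constant. By Proposition~\ref{prop.lift} and Theorem~\ref{thm.main}(c), for every differentiable strictly convex $f$ and every polytope that projects onto $P$, there is a linear term for which~\eqref{eq.rate} needs $k$ of order at least $m^2$ to certify that the gap has halved. This limits the guarantee~\eqref{eq.rate}. It is not a lower bound on the number of iterations that the algorithm actually takes.

\end{document}
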